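# Leveraging Initial Hints with a Single Test in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Cutkosky, Dann, Das and Zhang (2022). The theorem says that, in a stochastic linear bandit on the unit ball, one algorithm can have regret $O(\sqrt T\log(T/\delta))$ against a hinted action and $O(d\sqrt T\log(T/\delta))$ against the optimal action. Our algorithm cycles through the direction of the hint and a few random directions until a confidence ball shows whether the hint is worth keeping. The analysis needs one geometric lemma and two elementary Chernoff bounds, all proved here. It also removes the original lower bound on the norm of the parameter and gives the Pareto trade-off between the two regrets.

## 1 Introduction

A learner facing a new decision problem often starts with a guess at the best action, such as the one that worked on a similar problem. It would like to lose little against this guess when the guess is good, and to keep its usual guarantee when the guess is bad.

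For multi-armed bandits these aims conflict: favoring one arm necessarily raises the worst-case regret (Lattimore, 2015). Cutkosky et al. (2022) showed that linear bandits on the $d$-dimensional unit ball behave differently. With probability $1-\delta$, their main theorem gives regret $O(d\sqrt T\log(T/\delta))$. If the parameter satisfies $\|\theta^\star\|\ge\max(d,3734)/\sqrt T$, it also gives regret $O(\sqrt T\log(T/\delta))$ against the hint $h$.

Their algorithm first estimates $\|\theta^\star\|$ and uses the estimate to tune small perturbations of $h$. These perturbations measure the part of $\theta^\star$ orthogonal to $h$, while an elimination procedure chooses between $h$ and $-h$. Each norm estimate is a median of parallel runs, and the two regrets have separate case analyses. In this paper we ask how much of this construction is needed.

### 1.1 Our Contributions

We prove the same guarantees for a simpler algorithm. The main observation is that deciding whether to keep the hint costs only $O(\sqrt T)$ regret *against the optimal action*, whatever the quality of the hint. The decision takes about $\sqrt T/\|\theta^\star\|$ rounds, and no action loses more than $2\|\theta^\star\|$ in a round. So we only have to count the exploration rounds, and one count bounds both regrets.

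| Step in the original proof | What replaces it |
|---|---|
| Two regret analyses for perturbed hints | The trivial bound $2\lVert\theta^\star\rVert$ per round |
| A preliminary phase to estimate $\lVert\theta^\star\rVert$ | Nothing, since there is no perturbation size to tune |
| Elimination between $h$ and $-h$ | The exact formula for the hint's regret, valid at every angle |
| Medians of separately stopped estimators | One confidence ball |

Our results are the following.

- Theorem 3 proves the main regret bound for every hint in the unit ball and any worst-case optimal fallback algorithm.
- It needs no lower bound on $\|\theta^\star\|$, a restriction that Cutkosky et al. list among their open questions. For $\|\theta^\star\|=O(1)$, the regret against the hint improves to $O(\sqrt T+\log(T/\delta))$.
- Changing one input gives their upper bound for the Pareto frontier (Corollary 4).

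We do not revisit their lower bounds or their extension to several hints.

### 1.2 Related work

#### 1.2.1 Initial Hints

The closest work is Cutkosky et al. (2022), whose proof is the only earlier one we know. We keep three of their ideas: assess the hint and then either commit to it or switch to a standard algorithm; split $\theta^\star$ along and across $h$; and replay fixed random directions instead of drawing new ones.

#### 1.2.2 Norm Estimation from Random Directions

Random projections approximately preserve length (Johnson and Lindenstrauss, 1984). Achlioptas (2003) proved this for random signs, and Lemma 5 is the standard moment argument with loose constants.

Maiti, Xu and Jamieson (2026) replay random sign vectors to estimate $\|\theta^\star\|$ within $\epsilon$ from $O(d\log(1/\delta)/\epsilon^2)$ samples; see also Meisami (2026). That guarantee does not suffice here. At the relevant accuracy $\epsilon\approx d/\sqrt T$ it allows about $T/d$ rounds, which is too many when $\|\theta^\star\|=1$ and $T\gg d^2$.

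#### 1.2.3 Explore-then-Commit and Sequential Tests

Rusmevichientong and Tsitsiklis (2010) exploit the fact that, on the ball, an error in direction costs only quadratic regret. Zhang, Hadiji and Combes (2025) combine this fact with an exploration length adapted to $\|\theta^\star\|$. Lemma 2 rests on the same curvature.

Stopping once a confidence set determines an acceptable answer is standard (Even-Dar, Mannor and Mansour, 2006). Garivier and Kaufmann (2019) study sequential tests between overlapping hypotheses, and our test is of this kind.

## 2 Problem Setting and Notation

In round $t$ the learner plays $a_t\in\mathcal A=\{a\in\mathbb R^d:\|a\|\le1\}$ and observes $\langle\theta^\star,a_t\rangle+\xi_t$. The noise variables $\xi_1,\xi_2,\dots$ are independent of each other and of the learner's internal randomness. They are 1-sub-Gaussian, meaning $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$. We fix a horizon $T$ and a failure probability $\delta\in(0,1/2]$. The regret is

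$$R^T=\sum_{t=1}^T\big(\|\theta^\star\|-\langle\theta^\star,a_t\rangle\big),$$

and each summand lies in $[0,2\|\theta^\star\|]$.

**The hint.** The learner receives $h\in\mathcal A$ in advance. The instantaneous regret of the hint and the hint-based regret of the learner are

$$r_h=\|\theta^\star\|-\langle\theta^\star,h\rangle,\qquad R_h^T=\sum_{t=1}^T\langle\theta^\star,h-a_t\rangle=R^T-Tr_h .$$

**The fallback algorithm.** As in the original theorem, we are given a bandit algorithm $\mathcal L$ and a number $R_{LB}>0$. With probability at least $1-\delta/2$, the regret of $\mathcal L$ over $T$ rounds on our instance is at most $R_{LB}$. The bound then also holds if the run is cut short.

We call $\mathcal L$ *worst-case optimal* if one can take $R_{LB}=Wd\sqrt T\log(T/\delta)$ for a constant $W\ge1$. An example is OFUL (Abbasi-Yadkori, Pál and Szepesvári, 2011) when $\|\theta^\star\|$ is bounded by a known constant.

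**The size of the parameter.** Cutkosky et al. state in their introduction that their bounds concern $\|\theta^\star\|=\Theta(1)$. We allow any $\theta^\star$ and display the dependence on its norm. Some dependence is unavoidable: under one of $\pm\theta^\star$, the first round costs at least $\|\theta^\star\|$ with probability at least $1/2$.

**Further notation.** Write $h=\|h\|\bar h$ with $\bar h$ a unit vector, chosen arbitrarily if $h=0$. Let $P^\perp$ be the projection onto the orthogonal complement of $\bar h$. Norms are Euclidean and logarithms are natural.

## 3 A One-Test Algorithm for Linear Bandits with an Action Hint

We should keep the hint if $Tr_h$ is much smaller than $R_{LB}$, and discard it if $Tr_h$ is much larger. When the two are comparable, either choice will do. We make this decision from a low-dimensional sketch of $\theta^\star$.

### 3.1 Sketching the Regret of the Hint

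Let $k=\lceil 11\log(6T/\delta)\rceil$. Draw $\sigma_1,\dots,\sigma_k$ independently and uniformly from $\{\pm1\}^d$, and set $u_i=P^\perp\sigma_i/\sqrt d\in\mathcal A$. The *sketch* $z\in\mathbb R^{k+1}$ has coordinates

$$z_0=\langle\theta^\star,\bar h\rangle,\qquad z_i=\sqrt{d/k}\,\langle\theta^\star,u_i\rangle\quad(1\le i\le k).\tag{1}$$

In $\mathbb R^{k+1}$ the hint is represented by $h'=(\|h\|,0,\dots,0)$. Its regret under a parameter $x\in\mathbb R^{k+1}$ is

$$g(x)=\|x\|-\langle x,h'\rangle .$$

A *sweep* consists of $2k$ rounds: play $\bar h$ for $k$ rounds, then play each $u_i$ once. After $n$ sweeps, form $\hat z^{(n)}$ by replacing each expected reward in (1) with its empirical mean. The confidence ball is

$$C_n=\big\{x\in\mathbb R^{k+1}:\|x-\hat z^{(n)}\|\le 2\sqrt{d/n}\big\}.$$

For the analysis, we define $C_n$ for every $n$ as if the sweeps began in round 1 and never stopped.

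**Lemma 1 (Accuracy of the Sketch).** *With probability at least $1-\delta/2$,*

$$r_h/4\le g(z)\le4r_h,\qquad\|\theta^\star\|\le2\|z\|,\qquad z\in C_n\ \text{ for all }1\le n\le T .$$

### 3.2 Testing the Hint

We sweep until $g$ is small on all of $C_n$ or large on all of $C_n$. The next lemma, which is deterministic, shows that a small ball can be inconclusive only if it lies near the origin.

**Lemma 2 (Inconclusive Sets).** *Let $\epsilon>0$ and let $C\subset\mathbb R^{k+1}$ have diameter at most $s$. Suppose $C$ contains points $x,y$ with $g(x)\ge2\epsilon$ and $g(y)\le\epsilon$. Then every point of $C$ has norm at most $6s^2/\epsilon$.*

The ball $C_n$ has $s^2=16d/n$. So the test can continue only while $n\|\theta^\star\|=O(d/\epsilon)$, which bounds the regret of the test.

> **Algorithm 1:** TestThenCommit$(h,T,\delta,\mathcal L,R_{LB})$
>
> Set $\epsilon=4R_{LB}/T$ and draw $u_1,\dots,u_k$. For $n=1,2,\dots$:
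>
> 1. Perform a sweep and compute $C_n$.
> 2. If $g\le2\epsilon$ on all of $C_n$, **accept**: play $h$ in all remaining rounds.
> 3. Otherwise, if $g\ge\epsilon$ on all of $C_n$, **reject**: run a fresh copy of $\mathcal L$ in all remaining rounds.
>
> Play ends after round $T$, even in the middle of a sweep.

Since $g(x)$ depends only on $x_0$ and $\|(x_1,\dots,x_k)\|$, the checks in steps 2 and 3 are two-dimensional problems.

**Theorem 3 (Main Regret Bound).** *For every $\theta^\star\in\mathbb R^d$ and $h\in\mathcal A$, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R^T\le\min\{Tr_h,\ 32R_{LB}\}+B,\qquad\text{where }B=4k\Big(\frac{48\,dT}{R_{LB}}+\|\theta^\star\|\Big).\tag{2}$$

*In particular, let $\mathcal L$ be worst-case optimal, with $R_{LB}=Wd\sqrt T\log(T/\delta)$. If $\|\theta^\star\|=O(1)$, or more generally $\|\theta^\star\|=O(\sqrt T)$, then on the same event*

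$$R^T=O\big(d\sqrt T\log(T/\delta)\big),\qquad R_h^T=O\big(\sqrt T+\|\theta^\star\|\log(T/\delta)\big)=O\big(\sqrt T\log(T/\delta)\big).$$

The proofs are in Appendix A.

**Remark.** Here is an informal reason why small perturbations are unnecessary. Perturbing a good hint by $\Delta$ for $N$ rounds yields information proportional to $N\Delta^2$ and costs about $N\Delta^2\|\theta^\star\|$. The price of information is therefore the same for every $\Delta$. Exploring at full size makes the test short enough for the trivial per-round bound to suffice.

## 4 Moving along the Pareto Frontier

The input $R_{LB}$ only has to be an upper bound on the regret of $\mathcal L$. Increasing it shortens the test and favors the hint.

**Corollary 4 (Pareto Frontier).** *Let $\mathcal L$ be worst-case optimal, $\|\theta^\star\|=O(1)$ and $0<G\le\sqrt T$. Run Algorithm 1 with $R_{LB}=WdT\log(T/\delta)/G$. With probability at least $1-\delta$,*

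$$R_h^T=O\big(G+\log(T/\delta)\big),\qquad R^T=O\big(dT\log(T/\delta)/G\big).$$

Cutkosky et al. obtain this trade-off under the condition $\|\theta^\star\|\ge d/G$, using the algorithm of Lattimore (2015) as a further subroutine. Neither is needed here.

## 5 Conclusion

On the unit ball, a hint can be tested at a regret cost about $d$ times smaller than the cost of learning without it. A random sketch preserves the hint's regret up to a constant factor, and curvature makes the test stop early unless all actions are cheap. The argument uses Euclidean geometry in both steps, and we leave open which other action sets admit such a test.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *Journal of Computer and System Sciences* 66(4), 2003.
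- A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. *ALT*, PMLR 167:282–318, 2022. arXiv:2203.04274.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7, 2006.
- A. Garivier and E. Kaufmann. Non-asymptotic sequential tests for overlapping hypotheses and application to near optimal arm identification in bandit models. arXiv:1905.03495, 2019.
- W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics* 26, 1984.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015. arXiv:1511.00048.
- A. Maiti, Y. Xu and K. Jamieson. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
- A. Meisami. Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity. arXiv:2612.11476, 2026.
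- P. Rusmevichientong and J. N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research* 35(2), 2010.
- R. Zhang, H. Hadiji and R. Combes. Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*, 2025. arXiv:2502.17175.

## Appendix A. Proofs of the Regret Bounds

**Proof of Lemma 1.** We use the two tail bounds of Lemma 5 in Appendix B.

*The sketch.* Put $v=P^\perp\theta^\star$ and

$$Q=\sum_{i=1}^kz_i^2=\frac1k\sum_{i=1}^k\langle\sigma_i,v\rangle^2 .$$

By Lemma 5(b), except with probability $2e^{-k/11}$, each of $Q$ and $\|v\|^2$ is at most four times the other. On this event, $\|\theta^\star\|^2=z_0^2+\|v\|^2\le4\|z\|^2$.

The function $f(q)=\sqrt{z_0^2+q}-\|h\|z_0$ is nonnegative, increasing and concave on $[0,\infty)$, so $f(4q)\le4f(q)$. Since $r_h=f(\|v\|^2)$ and $g(z)=f(Q)$, each of $r_h$ and $g(z)$ is also at most four times the other.

*The confidence balls.* Fix $n$ and set $X_i=\sqrt{nk/d}\,(\hat z^{(n)}_i-z_i)$ for $0\le i\le k$. For $i\ge1$, $X_i$ is a sum of $n$ noise variables divided by $\sqrt n$. Likewise, $X_0$ is a sum of $nk$ noise variables divided by $\sqrt{nkd}$. These sums use disjoint, deterministic sets of rounds, so the $X_i$ are independent and 1-sub-Gaussian. By Lemma 5(a),

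$$\mathbb P(z\notin C_n)=\mathbb P\Big(\sum_{i=0}^kX_i^2>4k\Big)\le e^{-k/11}.$$

The total failure probability is at most $(T+2)e^{-k/11}\le\delta/2$. ∎

**Proof of Lemma 2.** Since $g(x)>0$, we have $x\ne0$. Let $a=x/\|x\|$. Then $g(x)=\langle x,a-h'\rangle$ and $g(y)\ge\langle y,a-h'\rangle$, so

$$\epsilon\le\tfrac12g(x)\le g(x)-g(y)\le\langle x-y,\,a-h'\rangle\le s\,\|a-h'\|.\tag{3}$$

As $\|a-h'\|\le2$, this gives $\epsilon\le2s$, and hence $s\le2s^2/\epsilon$. As $\|h'\|\le1$, we also have

$$\|a-h'\|^2\le2-2\langle a,h'\rangle=\frac{2g(x)}{\|x\|}.$$

Squaring (3) now gives $g(x)^2/4\le2s^2g(x)/\|x\|$, so $\|x\|\le8s^2/g(x)\le4s^2/\epsilon$. Every point of $C$ therefore has norm at most $\|x\|+s\le6s^2/\epsilon$. ∎

**Proof of Theorem 3.** If $\mathcal L$ is started, it runs on fresh noise. So the probability that it is started and has regret above $R_{LB}$ is at most $\delta/2$. Assume that this does not happen and that the conclusions of Lemma 1 hold. This event has probability at least $1-\delta$.

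*Regret during the test.* Let $n\le T$ be the number of completed sweeps that ended without a decision. If $n\ge1$, then $C_n$ contains a point with $g>2\epsilon$ and a point with $g<\epsilon$. It also contains $z$ and has squared diameter $16d/n$. Lemma 2 gives

$$n\|\theta^\star\|\le2n\|z\|\le\frac{192\,d}{\epsilon}=\frac{48\,dT}{R_{LB}},$$

and this holds trivially if $n=0$. The test lasts at most $2k(n+1)$ rounds, each with regret at most $2\|\theta^\star\|$. Its regret is thus at most $4k(n+1)\|\theta^\star\|\le B$.

*Regret after the test.* Call this regret $D$, with $D=0$ if no decision is reached.

- If the hint is accepted, then $r_h\le4g(z)\le8\epsilon$, so $D\le Tr_h\le32R_{LB}$.
- If the hint is rejected, then $r_h\ge g(z)/4\ge\epsilon/4$, so $D\le R_{LB}\le Tr_h$.

In every case $D\le\min\{Tr_h,32R_{LB}\}$, which proves (2).

It follows that $R^T\le32R_{LB}+B$ and $R_h^T=R^T-Tr_h\le B$. Since $k=O(\log(T/\delta))$, the choice $R_{LB}=Wd\sqrt T\log(T/\delta)$ gives $B=O(\sqrt T+\|\theta^\star\|\log(T/\delta))$. This yields the remaining claims. ∎

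**Proof of Corollary 4.** Since $G\le\sqrt T$, the chosen $R_{LB}$ is at least $Wd\sqrt T\log(T/\delta)$, so it is a valid bound for $\mathcal L$. In (2) we then have $B=O(G+\log(T/\delta))$, which is also $O(R_{LB})$. ∎

## Appendix B. An Auxiliary Lemma

**Lemma 5.** *Let $k\ge1$.*

*(a) If $X_1,\dots,X_m$ are independent and 1-sub-Gaussian and $m\le2k$, then $\mathbb P(\sum_iX_i^2>4k)\le e^{-k/11}$.*

*(b) Let $v\in\mathbb R^d$ and let $\sigma_1,\dots,\sigma_k$ be independent and uniform on $\{\pm1\}^d$. With probability at least $1-2e^{-k/11}$,*

$$\tfrac14\|v\|^2\le\frac1k\sum_{i=1}^k\langle\sigma_i,v\rangle^2\le4\|v\|^2 .$$

**Proof.** (a) For an independent standard Gaussian $\gamma$,

$$\mathbb Ee^{X_i^2/4}=\mathbb Ee^{\gamma X_i/\sqrt2}\le\mathbb Ee^{\gamma^2/4}=\sqrt2 .$$

By Markov's inequality, the probability is at most $2^{m/2}e^{-k}\le(2/e)^k\le e^{-k/11}$.

(b) The case $v=0$ is trivial, so assume $\|v\|=1$ by scaling, and put $Y_i=\langle\sigma_i,v\rangle$. Since $\cosh t\le e^{t^2/2}$, each $Y_i$ is 1-sub-Gaussian, and (a) bounds the upper tail.

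For the lower tail, note that $\mathbb EY_i^2=1$ and $\mathbb EY_i^4=3-2\sum_jv_j^4\le3$. Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, we get

$$\mathbb Ee^{-Y_i^2/4}\le1-\tfrac14+\tfrac3{32}\le e^{-5/32}.$$

Markov's inequality gives $\mathbb P(\sum_iY_i^2<k/4)\le e^{k/16-5k/32}=e^{-3k/32}\le e^{-k/11}$. ∎
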